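# Learning Causal Networks with Latent Confounders via Controlled Experimentation: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments can make it tractable to learn a causal model whose graph is known but whose internal variables are latent. We determine the graphs for which they do. The learner sets the inputs of an arbitrary acyclic network, which may contain latent confounders, and sees one outcome of the target per experiment. We define the width of a graph through the number of nodes needed to block the paths between its inputs that have *at most two colliders*. A class of graphs is learnable in time polynomial in the number of nodes and the domain size if and only if its width is bounded. The algorithm is unconditional, and the converse assumes local pseudorandom generators. Since paths with three colliders do not count, the tractable classes include networks of linear treewidth and exponential rank.

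## Introduction

Knowing the graph of a structural causal model does not make its behavior easy to learn. When only the inputs and the target are visible, learning from observations is cryptographically hard even for a known tree (Pitt and Warmuth 1990). Tadepalli and Russell (1998) showed that queries remove this obstacle for deterministic trees. Tadepalli, Barrie, and Russell (2019) extended their method to probabilistic Boolean trees, assuming that an experiment reports an exact probability. They also pointed out that hardness returns for some graphs that are not trees. This leaves open which causal graphs can be learned by experimentation.

The strongest general methods rely on low rank. Multiplicity automata on words and trees are learnable from exact values (Beimel et al. 2000; Habrard and Oncina 2006; Marušić and Worrell 2015). Low-rank sequence models are learnable from conditional samples (Liu and Moitra 2025) and from approximate logits (Golowich, Liu, and Shetty 2025). The last result tolerates approximate rank $d$ if the error is below a large inverse power of $d$. Value injection algorithms (Angluin et al. 2009) intervene on internal nodes, which we do not allow. On the negative side, Angluin and Kharitonov (1995) neutralize queries by building validity checks into the target, but they are free to choose its graph. For inference, the tractable graphs are governed by treewidth (Grohe 2007; Chandrasekaran, Srebro, and Harsha 2008).

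We show that learning is governed by a different parameter. Order the inputs. For each prefix, count the nodes needed to block every path with at most two colliders between the prefix and the remaining inputs. The *width* $w$ is the largest count under the best ordering. For variables with $q$ values we prove the following.

1. Given the ordering, every model is learnable from single-outcome experiments in time $q^{O(w)}$ times a polynomial, with no condition on its probabilities (Theorem 1).
2. Assuming local pseudorandom generators, *every* class of graphs of unbounded width requires superpolynomial time (Theorem 2).
3. For a fixed, sufficiently large $q$, and assuming subexponentially secure pseudorandom functions in $\mathrm{NC}^1$, a class is learnable in quasi-polynomial time exactly when its width is polylogarithmic. This holds even if experiments report exact probabilities (Theorem 3).

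The number two has a simple source. On a path $u\to\cdot\leftarrow s\to\cdot\leftarrow v$, the confounder $s$ can send the same random vector $\rho$ to both colliders. If they add $\langle\rho,u\rangle$ and $\langle\rho,v\rangle$ to the target modulo 2, every experiment with $u\neq v$ returns a fair coin. A third collider separates the randomness available to the two sides. The interaction that survives can have very high rank, but its singular values decay fast enough for learning.

## Problem Setup

A *diagram* $G$ is a directed acyclic graph on $N$ nodes. It has a set $X$ of $n$ parentless *inputs* and a *target* $y\notin X$, which is its only childless node. All other nodes are *latent* and may be parentless. There is no restriction on degrees. Two distinct nodes with a common child are *co-parents*.

A *model* assigns a conditional probability table to each non-input node. Nodes take values in $[q]$, and the target is Boolean. We write $f(x)=P(y=1\mid do(X=x))$.

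The learner knows $G$ and $q$. It receives examples whose inputs follow an unknown distribution $\mathcal D$. It may also call $\mathrm{EXP}(x)$ for any $x$, which returns one independent draw of the target. With probability $1-\delta$ it must output a predictor $\hat f$ with
$$\Pr_{x\sim\mathcal D}\big[|\hat f(x)-f(x)|>\gamma\big]\le\epsilon,$$
as in Kearns and Schapire (1994). The predictor may have any form, but it cannot run experiments. Running time is at least $N$ and includes the time to evaluate $\hat f$. Our lower bounds fix $\epsilon=\gamma=\delta=1/10$.

The lower bounds use one of the following assumptions each.

**Assumption 1** *There are a constant $k$ and generators $\mathrm{Gen}:\{0,1\}^K\to\{0,1\}^{K^2}$, each output bit of which depends on $k$ input bits, that circuits of size $\mathrm{poly}(K)$ distinguish from uniform only with advantage $K^{-\omega(1)}$.*

Any polynomial stretch gives this by composition. The assumption grew out of Goldreich (2000), and versions of it are used for obfuscation (Jain, Lin, and Sahai 2021) and for hardness of learning (Daniely and Vardi 2021).

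**Assumption 2** *For some $0<\alpha<1$ there are keyed functions $\psi_s:\{0,1\}^\nu\to\{0,1\}$, computed from $(s,x)$ by fan-in-two circuits of depth $O(\log\nu)$, that no oracle circuit of size $2^{\nu^\alpha}$ distinguishes from a random function with advantage $1/10$.*

Naor and Reingold (2004) give such functions under subexponential versions of standard number-theoretic assumptions.

## Insulation and the Width of a Diagram

For a set of nodes $Z$, let $G_Z$ be $G$ without the edges leaving $Z$. For $A\subseteq X$, let $\mathrm{Back}_Z(A)$ consist of all ancestors of descendants of $A$ in $G_Z$. A node counts as its own ancestor and descendant. Throughout, $B$ denotes $X\setminus A$.

**Definition 1** *$Z$ insulates $A$ if $\mathrm{Back}_Z(A)\cap\mathrm{Back}_Z(B)=\emptyset$. Let $\lambda(A)$ be the least size of such a set. The width of an ordering of $X$ is the largest $\lambda(A)$ over its prefixes $A$. The width $w(G)$ is the least width of an ordering.*

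Equivalently, $Z$ contains a non-collider, possibly an endpoint, of every path between $A$ and $B$ with at most two colliders.

**Lemma 1** *An ordering of width $w=w(G)$ can be found in time $N^{O(w+1)}$.*

**Proof:** In $G_Z$ every input reaches a node of $Z\cup\{y\}$. If $Z$ insulates $A$, none of these nodes is reached from both $A$ and $B$. Hence $A$ is determined by the subset of $Z\cup\{y\}$ that it reaches. We can therefore list all sets with $\lambda\le j$ in time $N^{O(j+1)}$. For $j=0,1,\dots$, search this list for a chain from $\emptyset$ to $X$ that adds one input at a time. □

For a real matrix $F$ with singular values $\sigma_j$, put $\Phi(F)=\sum_j\sigma_j^{2/3}$. We use Rotfel'd's inequality and Hölder's inequality for singular values (see Bhatia 1997):
$$\Phi(F+F')\le\Phi(F)+\Phi(F'),\qquad \Phi(F_1F_2F_3)\le\big(\|F_1\|_{\rm Fr}\|F_2\|_{\rm Fr}\|F_3\|_{\rm Fr}\big)^{2/3}.$$
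Here $\|\cdot\|_{\rm Fr}$ is the Frobenius norm.

**Lemma 2** *Let $F$ be an $r\times s$ matrix of values $f(x_A,x_B)$, whose rows are indexed by assignments to $A$ and whose columns by assignments to $B$, repetitions allowed. Then $\Phi(F)\le q^{\lambda(A)}(rs)^{1/3}$.*

**Proof:** Let $Z$ be a smallest insulating set, $I=\mathrm{Back}_Z(A)$ and $J=\mathrm{Back}_Z(B)$. Write each non-input node as a function of its parents and an independent finite noise variable $U_v$.

For $z\in[q]^Z$, evaluate the network with the children of each $v\in Z$ reading $z_v$ in place of $v$. Given the inputs and the noise, exactly one $z$ agrees with the values computed at $Z$, and it reproduces the true evaluation. Thus
$$f(x)=\sum_z \mathbb E\Big[\mathbf 1[y=1]\prod_{v\in Z}\mathbf 1[v=z_v]\Big].$$

Fix $z$. The sets $I$ and $J$ are disjoint and closed under ancestors in $G_Z$. So the indicators of nodes in $I$ depend only on $(x_A,U_I)$, and those of nodes in $J$ only on $(x_B,U_J)$. The remaining nodes descend from no input, so their indicators depend only on noise. After averaging over the noise outside $I\cup J$, the term for $z$ has the form
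$$\sum_{u,u'}P(U_I=u)\,P(U_J=u')\;a(x_A,u)\,c(u,u')\,b(u',x_B),$$
with $a,b,c\in[0,1]$.

Give a square root of each probability to each of its two adjacent factors. This writes the term as a product of three matrices with Frobenius norms at most $\sqrt r$, $1$ and $\sqrt s$. The two inequalities finish the proof. □

For example, take a chain $v_1\to\dots\to v_n\to y$ with inputs $x_i\to v_i$, and a cubic expander on $[n]$.

- For each edge $ij$, add a confounder $v_i\leftarrow s\to v_j$. If the edge crosses a cut, an insulating set must contain $x_i$, $s$ or $x_j$. So the width is $\Omega(n)$.
- For each edge $ij$, add instead $v_i\leftarrow s\to m\leftarrow s'\to v_j$, and join the nodes $m$ in a second chain ending at $y$. Now $\{v_i,v_n\}$ insulates the first $i$ inputs. So the width is at most 2.

Both graphs have treewidth $\Omega(n)$. The second also has models of rank $2^{\Omega(n)}$ across every balanced cut. To see this, let the sources be fair bits, let the first chain check that each source equals the adjacent input, and let the second check that no pair $s,s'$ is $1,1$. Then $f$ is a positive multiple of the indicator of independent sets, and every balanced cut contains an induced matching of size $\Omega(n)$.

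## The Learning Algorithm

Fix an ordering of width $w$ and regard inputs as strings. The algorithm stores prefixes and suffixes of examples and experiments on their combinations.

Solving a convex program at prediction time follows Liu and Moitra (2025) and, more closely, Golowich, Liu, and Shetty (2025). The determinant argument below is the elliptical potential argument familiar from linear bandits. The new point is that Lemma 2 bounds each stored list by a multiple of the *square root* of the lengths of the others, so no bound on rank is needed.

Set
$$\theta=\frac{\gamma}{7n},\qquad \kappa=q^w+1,\qquad R=\Big\lceil\frac{125(q+1)\kappa^3}{\theta^2}\Big\rceil,\qquad \eta=\frac1{R+1}\le\theta .$$
Let $\tilde f(x)$ be the average of $\lceil\eta^{-2}\ln(4q^n/\delta)\rceil$ calls to $\mathrm{EXP}(x)$, computed on first use and then stored. For the analysis, imagine all these averages drawn in advance. By Hoeffding's inequality, $|\tilde f-f|\le\eta$ everywhere with probability at least $1-\delta/2$. We condition on such an $\tilde f$.

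### Collecting prefixes and suffixes

We keep lists $P_i$ of prefixes of length $i$ for $0\le i\le n$, and lists $S_i$ of suffixes of length $n-i$ for $1\le i\le n$. The lists $P_0$ and $S_n$ contain the empty string, and the others start empty. Put $S_{n+1}=\emptyset$. For $1\le i\le n$ we associate vectors with strings as follows.

- The vector of a prefix $p$ of length $i$ lists $\tilde f(ps)$ for $s\in S_i$ and then for $s\in[q]S_{i+1}$.
- The vector of a suffix $s$ of length $n-i$ lists $\tilde f(ps)$ for $p\in P_{i-1}[q]$ and then for $p\in P_i$.

**Definition 2** *Let a prefix or suffix have vector $v$, and let the members of the corresponding list have vectors $v_1,v_2,\dots$. It is novel if, in Euclidean norm,*
$$\min_\alpha\ \Big\|v-\sum_j\alpha_jv_j\Big\|^2+\theta^2\|\alpha\|^2>\theta^2 .$$

The vector of a string that is not novel is therefore within $\theta$ of a combination with $\|\alpha\|\le1$.

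**Lemma 3** *If only novel strings are appended, one at a time, no list grows beyond $R$ members.*

**Proof:** Consider the first time a list has $r=R+1$ members. Their current vectors form an $r\times s$ matrix $F$ with $s\le(q+1)R$. Each row is still novel with respect to the earlier rows, since additional coordinates cannot lower the minimum.

Each row of $(F\mid\theta I)$ therefore has squared distance greater than $2\theta^2$ from the span of the earlier rows. So $\det(FF^{\top}+\theta^2I)>(2\theta^2)^r$. Using $\log_2(1+u^3)\le3\log_2(1+u)\le5u$, we get
$$r<\sum_j\log_2(1+\sigma_j^2/\theta^2)\le5\theta^{-2/3}\Phi(F).$$

The matrix of estimation errors has rank at most $r$ and entries at most $1/r$ in magnitude. By Hölder's inequality its $\Phi$ is at most $r^{2/3}(rs/r^2)^{1/3}=(rs)^{1/3}$. With Lemma 2, this gives $\Phi(F)\le\kappa(rs)^{1/3}$. Hence $r^2<125\kappa^3s/\theta^2\le R^2$, a contradiction. □

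### Predicting without experiments

Given $x$, the predictor looks for vectors $\alpha_i\in\mathbb R^{P_i}$, with $\alpha_0=1$. Define
$$e_i(s)=\sum_{p\in P_{i-1}}\alpha_{i-1}(p)\tilde f(px_is)-\sum_{p\in P_i}\alpha_i(p)\tilde f(ps).$$
The constraints are
$$\|\alpha_i\|\le1,\qquad \big\|(e_i(s))_{s\in S_i}\big\|\le2\theta\qquad(1\le i\le n).$$
They are convex and involve only stored values. If they are feasible, the ellipsoid method finds in polynomial time a point satisfying them with the relaxed bounds $2$ and $3\theta$. The prediction is $\hat f(x)=\sum_{p\in P_n}\alpha_n(p)\tilde f(p)$, or $0$ if no point is found.

**Lemma 4** *If no prefix or suffix of $x$ is novel, then $|\hat f(x)-f(x)|\le\gamma$.*

**Proof:** Take for $\alpha_i$ the coefficients that approximate the vector of $x_{\le i}$. As vectors over $s\in S_i$, both sums in $e_i$ are then within $\theta$ of $\tilde f(x_{\le i}s)$. So the constraints are feasible.

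Now consider the point actually found. For every suffix $s$, the number $e_i(s)$ is the inner product of the vector of $s$ with a fixed vector of norm at most $\sqrt8<3$. The vector of $x_{>i}$ is within $\theta$ of a combination of the vectors of $S_i$ with coefficient norm at most 1. Hence $|e_i(x_{>i})|\le3\theta+3\theta$.

The sum $\sum_i e_i(x_{>i})$ telescopes to $\tilde f(x)-\hat f(x)$. The error is therefore at most $6n\theta+\eta\le\gamma$. □

### Putting it all together

**Algorithm 1**

1. Draw an example $x$.
2. If some prefix or suffix of $x$ is novel, append one such string to its list.
3. Repeat until $\lceil\epsilon^{-1}\ln(2(2nR+1)/\delta)\rceil$ consecutive examples cause no change. Return $\hat f$.

**Theorem 1** *Given an ordering of width $w$, Algorithm 1 learns every model on $G$, under every input distribution, in time $q^{O(w+1)}\,\mathrm{poly}(N,1/\epsilon,1/\gamma,\log(1/\delta))$.*

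**Proof:** By Lemma 3 the lists pass through at most $2nR+1$ states, which bounds the time. Consider a state in which a random example has a novel part with probability greater than $\epsilon$. The algorithm stops there with probability at most $\delta/(2(2nR+1))$. A union bound and Lemma 4 complete the proof. □

## Wiring Codes into a Diagram

We now turn to the converse. We show that every wide diagram can turn the outcome into a fair coin unless the inputs form a word of a certain linear code. The code will make it difficult to move gradually from one example to another.

### The unfolded graph

The acyclic graph $\Gamma$ has a vertex $v^+$ for each node $v\ne y$, a vertex $v^-$ for each latent node $v$, and a vertex $[u,v]$ for each pair of co-parents. It has the following arcs, whenever both ends exist:

- $u^+\to v^+$ and $v^-\to u^-$, for each edge $u\to v$ of $G$;
- $u^+\to v^-$ and $u^+\to[u,v]$, for co-parents $u,v$ in either order.

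We identify an input $u$ with $u^+$, which has no incoming arcs. A vertex set $Q$ *splits* $A$ if no vertex is reachable in $\Gamma-Q$ from both $A$ and $B$.

**Lemma 5** *If $Q$ splits $A$, then $\lambda(A)\le|Q|$.*

**Proof:** Put $v$ in $Z$ if $v^+$ or $v^-$ is in $Q$. For each $[u,v]\in Q$, put one of $u,v$ in $Z$. We work in $G_Z$, where a node with an outgoing edge is not in $Z$.

An earliest common descendant of $A$ and $B$ would have distinct parents $u,v$ descending from $A$ and $B$ respectively. Then $[u,v]$ would be reachable from both sides in $\Gamma-Q$. So there is no common descendant.

Suppose $s\in\mathrm{Back}_Z(A)\cap\mathrm{Back}_Z(B)$. Then $s$ descends from neither side, so it is latent. Follow a directed path from $s$ until it first meets a descendant of $A$. Let $v$ be the preceding node. The node met has another parent $u$ that descends from $A$. Thus $\Gamma-Q$ contains a path from $A$ through $u^+\to v^-$ to $s^-$. The same holds for $B$, a contradiction. □

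**Definition 3** *Let $\mathbb F$ be a finite field of characteristic 2. Give each arc $p'p$ of $\Gamma$ a $c\times c$ matrix $T_{p'p}$, and each vertex $p$ a subspace $K_p\subseteq\mathbb F^c$. For $\xi\in(\mathbb F^c)^X$, set $\mathrm{val}(u)=\xi_u$ at inputs and $\mathrm{val}(p)=\sum_{p'\to p}T_{p'p}\mathrm{val}(p')$ elsewhere. Then*
$$\mathcal C=\{\xi:\ \mathrm{val}(p)\perp K_p\text{ for all }p\}$$
*is a wired code of load $c$.*

Choose one outgoing edge at each node other than $y$. These edges form a spanning tree $\tau$ directed toward $y$. In a depth-first order of $\tau$, the inputs in the subtree of any node form an interval.

**Lemma 6** *For a wired code $\mathcal C$ of load $c$, there are mechanisms in which each latent node holds two vectors of $\mathbb F^c$ and one bit, and the target computes a* mask *bit. The mask is $0$ if $\xi\in\mathcal C$ and uniform otherwise.*

**Proof:** Draw independent uniform $\rho_p\in K_p$. The sum $\sum_p\langle\rho_p,\mathrm{val}(p)\rangle$ is zero on $\mathcal C$ and uniform in $\mathbb F$ off $\mathcal C$. We split it into terms that single nodes can compute.

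Each latent node $v$ holds $\mathrm{val}(v^+)$. The term for $v^+$ is computed at a child of $v$, and the term for $[u,v]$ at a common child. Each latent $v$ also draws $\rho_{v^-}$ and holds
$$\pi_v=\rho_{v^-}+\sum_{u\to v,\ u\text{ latent}}T_{v^-u^-}^{\top}\pi_u .$$
Expand $\sum_v\langle\pi_v,\mathrm{val}(v^-)\rangle$ once by the definition of $\pi$ and once by that of $\mathrm{val}$. The terms from arcs $v^-\to u^-$ cancel, leaving
$$\sum_v\langle\rho_{v^-},\mathrm{val}(v^-)\rangle=\sum_{u^+\to v^-}\langle\pi_v,T_{u^+v^-}\mathrm{val}(u^+)\rangle .$$
Each term on the right is available at a common child of $u$ and $v$.

Apply a fixed linear surjection $\mathbb F\to\mathbb F_2$ to all terms and add the resulting bits along $\tau$. □

Paths give simple wired codes. Let $H$ consist of $\Gamma$, a reversed copy of $\Gamma$ with vertices $\bar p$, the arcs $p\to\bar p$ for all $p$, and the arcs $\bar u\to u$ for inputs $u$.

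**Lemma 7** *Consider simple paths in $H$, each from an input $u$ to $\bar v$ for another input $v$, with every vertex on at most $c/2$ paths. There is a wired code of load $c$ that is a direct sum of unconstrained coordinates and one repetition code per path. The repetition code has coordinates at $u$, at $v$, and possibly at other inputs.*

**Proof:** Cut each path at its arcs of the form $\bar u'\to u'$. A piece has the form $u'\leadsto p\to\bar p\leadsto\bar v'$, so it describes two paths of $\Gamma$, from $u'$ and $v'$ to $p$. Give each input that begins or ends a piece one symbol for this path. Copy the symbols along the two paths and require equality at $p$. A vertex $p$ needs at most one coordinate for each visit to $p$ or $\bar p$. □

### Codes with a high barrier

For a linear operator $\Delta$ on $(\mathbb F^c)^X$, let $\mathrm{def}(\Delta)$ be the codimension in $\mathcal C$ of $\{\xi\in\mathcal C:\Delta\xi\in\mathcal C\}$. Both $\mathrm{def}(\Delta+\Delta')$ and $\mathrm{def}(\Delta\Delta')$ are at most $\mathrm{def}(\Delta)+\mathrm{def}(\Delta')$, and scalar operators have $\mathrm{def}=0$.

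Let $\Pi_A$ be the projection onto the coordinates held by $A$, and put $\mathrm{conn}(A)=\mathrm{def}(\Pi_A)$. Adding or removing one input changes $\mathrm{conn}$ by at most $c$.

**Definition 4** *A walk is a sequence of subsets of $X$ in which consecutive sets differ in one input. The barrier of $\mathcal C$ is the minimum, over walks from $\emptyset$ to $X$, of the largest value of $\mathrm{conn}$ on the walk.*

The name is borrowed from the energy barriers of self-correcting memories (Bravyi and Terhal 2009). We use three known results.

- **Gammoids** (Menger's theorem; Lindström 1973). Let $r(S)$ be the largest number of vertex-disjoint paths in $\Gamma$ from $X$ to $S$. It equals the least size of a vertex set cutting $X$ from $S$. Over every large enough field, the arcs can be given scalar weights such that the linear forms $\phi_p(z)$ obtained by propagating $z\in\mathbb F^X$ satisfy $\dim\mathrm{span}\{\phi_p:p\in S\}=r(S)$ for all $S$.
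- **Covering** (Edmonds 1965). If $|S|\le j\,r(S)$ for all $S\subseteq W$, then $W$ partitions into $j$ independent sets.
- **Cut-matching** (Khandekar, Rao, and Vazirani 2009). There is a constant $\zeta>0$ with the following property. If each bisection of an $m$-element set is assigned a perfect matching across it, then some $L=O(\log^2m)$ of these matchings together have at least $\zeta m$ edges across every bisection.

**Lemma 8** *For every $h$ there is $w_0$ such that every diagram of width at least $w_0$ has the following property. For some $c$, over every large enough field of characteristic 2, it has a wired code of load $c$ and barrier at least $hc$.*

**Proof:** Choose an even $m$ with $\zeta m\ge6Lh$, and put $w_0=h(2^{m+1}+1)$. We use a density argument in the style of Mader (1972). Define
$$g(j)=\begin{cases}2^j-1,& j\le m+1,\\ 2^{m+1}(j-m)-1,& j\ge m+1.\end{cases}$$

For $j_1,j_2<j$ we have $g(j_1)+g(j_2)<g(j)$ whenever $j\le m+2$ or $j_1+j_2\le j+m$. For $j\le m+2$ this is because $g(j)=2g(j-1)+1$. For larger $j$, use $g(j)-g(j-1)=2^{m+1}$ if some $j_i\le m+1$, and the linear formula otherwise.

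Let $W\supseteq X$ be a maximal vertex set such that $|S|\le g(r(S))$ for all $S\subseteq W$. Call $S\subseteq W$ *tight* if equality holds. Maximality and the inequality for $g$ give, respectively:

(a) Every vertex outside $W$ is spanned by a tight set.

(b) If a tight set $S$ is partitioned into $S_1,S_2$, and either $r(S)\le m+2$ or $r(S_1)+r(S_2)\le r(S)+m$, then one part has rank $r(S)$.

*Case 1: all tight sets have rank at most $m+2$.* Let $c=2^{m+1}+1$. Since $g(j)\le(c-1)j$, we can partition $W$ into $c-1$ independent sets and link each from $X$ by disjoint paths. The input at which the path to $p$ starts is the *owner* of $p$. Each input owns itself.

Use coordinate $0$ to propagate the forms $\phi_p(z)$. Use coordinate $i$ to copy symbols along the paths of the $i$th independent set. At each $p$ in that set, require coordinates $0$ and $i$ to agree.

Apart from unconstrained coordinates, a codeword is then determined by $z\in\mathbb F^X$, and each input holds $\phi_p(z)$ for the vertices it owns. Let $W_A$ be the set owned by $A$. The codewords supported on $A$ and on $B$ form spaces of dimensions $n-r(W_B)$ and $n-r(W_A)$. Therefore
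$$\mathrm{conn}(A)=r(W_A)+r(W_B)-n .$$

By (a) and (b), every vertex is spanned by $W_A$ or by $W_B$. So these sets extend to a partition $V_A,V_B$ of all vertices with the same ranks. A minimum cut between $X$ and $V_A$ contains $A$, and its other $r(W_A)-|A|$ vertices cut $B$ from $V_A$. Symmetrically, $r(W_B)-|B|$ vertices cut $A$ from $V_B$. Together these vertices split $A$, so $\lambda(A)\le\mathrm{conn}(A)$ by Lemma 5. Thus every ordering has a prefix with $\mathrm{conn}\ge w_0=hc$.

It remains to pass from orderings to walks, which we do as in Bienstock and Seymour (1991). Suppose there is a sequence $\emptyset=A_0,\dots,A_s=X$ with $|A_{i+1}\setminus A_i|\le1$ and $\mathrm{conn}<hc$ throughout. Choose one that minimizes $\sum\mathrm{conn}(A_i)$, and then $\sum|A_i|$.

We have $\mathrm{conn}(A_i\cup A_{i+1})\ge\mathrm{conn}(A_{i+1})$, since otherwise the union could replace $A_{i+1}$. The displayed formula shows that $\mathrm{conn}$ is submodular, so $\mathrm{conn}(A_i\cap A_{i+1})\le\mathrm{conn}(A_i)$. The intersection could replace $A_i$, so minimality gives $A_i\subseteq A_{i+1}$. The sequence is thus an ordering, a contradiction.

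*Case 2: some tight set $S$ has rank greater than $m+2$.* Take $m$ disjoint paths from $X$ into $S$, and let $Y$ be their starting points. We claim that
$$Q\text{ splits }A\quad\Longrightarrow\quad\min(|Y\cap A|,|Y\cap B|)\le3|Q|.\tag{1}$$

We may assume $2|Q|\le m$. Let $V_A$ consist of $A$ and everything it reaches in $\Gamma-Q$, and let $V_B$ be the rest. Then $A\cup Q$ cuts $X$ from $V_A$, and $B\cup Q$ cuts $X$ from $V_B$. So $r(V_A)+r(V_B)\le n+2|Q|$, and the two spans meet in dimension at most $2|Q|$. Hence
$$r(S\cap V_A)+r(S\cap V_B)\le r(S)+2|Q|.$$
By (b), one of these parts has rank at most $2|Q|$, so it contains the ends of at most $2|Q|$ of the $m$ paths. At most $|Q|$ paths meet $Q$. Every other path ends in $V_A$ if it starts in $A$, and in $V_B$ if it starts in $B$. This proves (1).

Let $Y_1,Y_2$ be a bisection of $Y$. Give the vertices of $H$ capacity 3. Join a source to each $u\in Y_1$, and each $\bar v$ with $v\in Y_2$ to a sink, by arcs of capacity 1. Consider a cut consisting of $j$ of these arcs and a vertex set $Q'$.

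Let $A$ contain the members of $Y_1$ whose source arc is intact, together with all inputs $u$ for which $\bar u$ is still reachable from the source. Then $Q=\{p: p\in Q'\text{ or }\bar p\in Q'\}$ splits $A$. Indeed, a vertex reached in $\Gamma-Q$ from both $A$ and an input $v$ would make $\bar v$ reachable. Both sides contain at least $m/2-j$ members of $Y$, so (1) gives $j+3|Q'|\ge m/2$.

An integral maximum flow therefore matches $Y_1$ to $Y_2$ by paths that use each vertex at most three times. Take the $L$ matchings supplied by the cut-matching theorem, and apply Lemma 7 with $c=6L$. In the resulting code, $\mathrm{conn}(A)$ counts the repetition codes with coordinates on both sides. Every walk from $\emptyset$ to $X$ passes through a set that bisects $Y$, and there $\mathrm{conn}\ge\zeta m\ge hc$. □

## Hardness of Wide Diagrams

The hard model holds many copies of the computation of a pseudorandom function. Neighboring copies are compared by tests that occasionally miss an error. An experiment with many errors is almost always caught. An experiment with few errors cannot cross the barrier, and so reveals only legitimate values of the function.

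In the next three lemmas, $b$ is a growing word length and all other parameters are fixed.

### Traces, sketches and encodings

**Lemma 9** *Under Assumption 1, for every $t\ge2$ there is $M$ with the following property. For each $b$ there is a keyed Boolean function $\psi_s$ on messages $x\in\{0,1\}^{tb}$, and each message has a trace $(\omega_1,\dots,\omega_M)$ of $2b$-bit strings, independent of $s$, such that:*

1. *The message occupies fixed positions of its trace. The traces are the solutions of at most $2M$ equations, each equating $b$-bit functions of two single entries.*
2. *$\psi_s(x)$ is a fixed function of $M$ summaries of constant length, where the $i$th summary depends only on $s$ and $\omega_i$.*
3. *Circuits of size $2^{O(b)}$ distinguish the table of $\psi_s$ from a random table with advantage $o(1)$.*

**Proof:** Take $K=2^b$ and split the output of $\mathrm{Gen}$ into $K$ blocks $\mathrm{Gen}_j$ of length $K$. Following Goldreich, Goldwasser, and Micali (1986), let $\psi_s(x_1,\dots,x_t)$ be bit $x_t$ of $\mathrm{Gen}_{x_{t-1}}(\cdots\mathrm{Gen}_{x_1}(s))$. A hybrid argument over the $K^{O(t)}$ applications of $\mathrm{Gen}$ proves item 3.

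The trace is indexed by a complete $k$-ary tree with levels $t-1$ (the root) down to $1$. An entry on level $j$ is a pair $(x_j,i)$ naming an output bit of the $j$th application. The root is $(x_{t-1},x_t)$. The $k$ entries below an entry name the positions read by its output bit.

The equations say that entries on one level have the same first word, and that each second word below the root is determined correctly by the entry above it. The summary on level 1 is the named bit of $\mathrm{Gen}(s)$. On the other levels it is the truth table of the predicate that computes the named bit. □

The next test adapts the code-based equality protocols of Ambainis (1996) and Babai and Kimmel (1997).

**Lemma 10** *For all positive integers $M',C$ there is $\beta>0$ such that the following holds for large $b$. Up to $M'$ parties hold strings in $\mathbb F_2^{Cb}$. Using private randomness, each sends a sketch of at most $b/(4M')$ bits to a referee. The referee always accepts if the strings sum to zero, and otherwise accepts with probability at most $2^{-\beta b}$.*

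**Proof:** Encode the strings with a linear code of length $4Cb$ and distance at least $b/10$, which exists by the Gilbert–Varshamov bound. Divide the positions into groups of size $\ell$. Each party sends one random position from each group, together with its bit there. This takes $\lceil4Cb/\ell\rceil(1+\log_2\ell)$ bits, which is small enough when $\ell$ is a large constant power of two.

The referee rejects if, in some group, all parties chose the same position and their bits sum to 1. A nonzero sum meets at least $b/(10\ell)$ groups. Each of these causes rejection independently with probability at least $\ell^{-M'}$. □

**Lemma 11** *Let $\mathcal C\subseteq(\mathbb F^c)^X$ be linear and $|\mathbb F|>d(d+1)^n$. There is a linear map $E:\mathbb F^{tc}\to\mathcal C$ with the following property. Let $X$ be partitioned into $U,A_1,\dots,A_r$ with $r\le d$, and let $x^1,\dots,x^r\in\mathbb F^{tc}$ be distinct. If some codeword agrees with $Ex^i$ on $A_i$ for every $i$, then every union $A$ of sets $A_i$ satisfies*
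$$\mathrm{conn}(A)\le d^2(tcd+c|U|)+c|U|.$$

**Proof:** Choose the columns $E_\ell$ independently and uniformly from $\mathcal C$. Fix a partition and messages, and put $\Delta_\ell=\sum_ix^i_\ell\,\Pi_{A_i}$. The codeword exists only if
$$\sum_\ell\Delta_\ell E_\ell\in\mathcal C+\mathrm{im}\,\Pi_U .$$
Suppose some $\Delta_\ell$, as a map from $\mathcal C$ to the quotient by $\mathcal C+\mathrm{im}\,\Pi_U$, has rank greater than $tcd$. Then this event has probability at most $|\mathbb F|^{-tcd-1}$. There are at most $d(d+1)^n|\mathbb F|^{tcd}$ choices of partition and messages, so some $E$ avoids all such events.

For this $E$, the existence of the codeword implies $\mathrm{def}(\Delta_\ell)\le tcd+c|U|$ for all $\ell$. For $i\ne j$, choose $\ell$ with $x^i_\ell\ne x^j_\ell$. The diagonal operator
$$D_{ij}=\frac{\Delta_\ell-x^j_\ell I}{x^i_\ell-x^j_\ell}$$
equals 1 on $A_i$ and 0 on $A_j$. Hence $\Pi_A=(I-\Pi_U)\sum_{A_i\subseteq A}\prod_{j\ne i}D_{ij}$. Subadditivity of $\mathrm{def}$ gives the bound. □

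### The dichotomy

**Theorem 2** *Under Assumption 1, for every $T$ there is $w_0$ such that no diagram of width at least $w_0$ can be learned in time $O(q^T)$. Consequently, a class of diagrams is learnable in time $\mathrm{poly}(N,q,1/\epsilon,1/\gamma,\log(1/\delta))$ if and only if it has bounded width.*

**Proof:** The second statement follows from the first, together with Lemma 1 and Theorem 1.

*Parameters.* Let $T$ be a positive integer and $t=4T+1$. Take $M$ from Lemma 9, and $\beta$ from Lemma 10 with $M'=4M$ and $C=8M+t$. Put
$$d=\lceil t/\beta\rceil,\qquad h=d^3(t+2M)+4Md+1 .$$
These numbers depend only on $T$ and the generator. Take $w_0$ from Lemma 8, fix a diagram of width at least $w_0$, and let $c$ be the load that the lemma supplies.

Let $b$ be a large multiple of $c$, let $|\mathbb F|=2^{b/c}$, and identify $\mathbb F^c$ with $\mathbb F_2^b$ linearly. Take $\mathcal C$ from Lemma 8 and $E$ from Lemma 11. The barrier is at most $cn$, so $n\ge h\ge2M$.

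*Inputs.* Input $u$ holds $\xi_u\in\mathbb F^c$ and a $2b$-bit string $\omega_u$. Divide the depth-first order of $\tau$ into consecutive *blocks* of between $M$ and $2M-1$ inputs.

A block is *valid with message $x$* if its first $M$ strings $\omega_u$ form the trace of $x$, and $\xi_u=(Ex)_u$ throughout the block. A *window* is a pair of adjacent blocks. It is *sound* if both are valid with the same message.

The message is read from fixed positions, and $E$ is linear. So soundness is a system of at most $C$ equations on $b$-bit words, each a sum of functions of single inputs. We test each window independently using Lemma 10.

*Mechanisms.* Let $\mathrm{Dec}(A)=1$ if some walk from $A$ to $X$ has $\mathrm{conn}<hc$ throughout, and $\mathrm{Dec}(A)=0$ otherwise. Then $\mathrm{Dec}(X)=1$, and the barrier gives $\mathrm{Dec}(\emptyset)=0$.

Each block, valid or not, produces a bit from its summaries as in Lemma 9. Let $A'$ be the union of the blocks whose bit is 1. If all window tests accept, the target is $\mathrm{Dec}(A')$ plus the mask of Lemma 6, modulo 2. Otherwise it is a fresh fair coin.

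The sketches and summary of an input are computed at its child in $\tau$. Sketches travel along $\tau$ to the first node whose subtree contains their window. Verdicts and summaries travel on to $y$.

At most four windows meet an interval without lying inside it, so a node carries at most $b$ bits of sketches. The mask takes $2b+1$ bits. Verdicts and summaries take a number of bits independent of $b$. Thus $q=2^{4b}$ suffices, with unused input bits ignored.

Let $\mathcal D$ choose a uniform message $x$ and make every block valid with message $x$, setting unused bits to zero. On such an input the target equals $\psi_s(x)$.

*Simulation.* We answer an experiment using only the table of $\psi_s$. There are three cases.

- If $\xi\notin\mathcal C$, return a fair coin. This is exact.
- If $\xi\in\mathcal C$ and at least $d$ windows are unsound, return a fair coin. The error in total variation is at most $2^{-\beta bd}\le2^{-tb}$.
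- Otherwise, cut the sequence of blocks at the unsound windows. This leaves at most $d$ runs, each a single invalid block or a sequence of valid blocks with a common message. Look up these messages in the table, and let $A$ be the union of the valid blocks with value 1. Run the window tests. Return $\mathrm{Dec}(A)$ if they accept and a fair coin if they do not.

The third answer is also exact. Let $U$ be the union of the invalid blocks, so that $|U|\le2Md$ and $A\subseteq A'\subseteq A\cup U$. Group the valid blocks by message and apply Lemma 11. Every set between $A$ and $A\cup U$ then has
$$\mathrm{conn}\le d^2(tcd+c|U|)+2c|U|<hc .$$
So $\mathrm{Dec}(A')=\mathrm{Dec}(A)$.

*The distinguisher.* Suppose a learner runs in time $O(q^T)=O(2^{(t-1)b})$. Given a table, run the learner against the simulation, stopping it at its time bound. Then draw a fresh example and accept if the rounded prediction equals the table entry. Since $G$ is fixed, this is a circuit of size $2^{O(b)}$.

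For the table of $\psi_s$, the total simulation error is $O(2^{-b})$, so the circuit accepts with probability at least $0.81-o(1)$. For a random table, the simulation reads only an $O(2^{-b})$ fraction of the entries, so it accepts with probability at most $1/2+o(1)$. This contradicts Lemma 9. □

### Fixed domains and exact probabilities

When the width is much larger than $\log n$, the mask alone can check all copies. The resulting bound applies to a fixed domain and to the exact oracle of Tadepalli, Barrie, and Russell.

A *bramble* is a family of strongly connected subgraphs, any two of which share a vertex or are joined by arcs in both directions. We use two results.

- Suppose a digraph has a vertex set $Y$ such that, after any $k$ or fewer vertices are deleted, one strong component contains more than half of $Y$. These components form a haven, so the directed treewidth is at least $k$ (Johnson et al. 2001).
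- Directed treewidth at least a constant times $j^{48}\log^{13}j$ forces a bramble with $j$ members in which every vertex lies in at most 8 members (Masařík et al. 2022).

**Theorem 3** *There is an absolute constant $q_0$ such that the following holds under Assumption 2, for some $\alpha'>0$. If $q\ge q_0$ and $w(G)/\log n$ is large enough, learning $G$ takes time at least $2^{(w(G)/\log n)^{\alpha'}}$, even if examples and experiments report $f(x)$ exactly. Hence, for fixed $q\ge q_0$ and either kind of experiment, a class is learnable in quasi-polynomial time if and only if its width is polylogarithmic in $N$.*

**Proof:** Let $k$ be the largest integer with $k\log_2n<w(G)$. Suppose every $Y\subseteq X$ with $|Y|\ge2$ has a set $Q'_Y$ of at most $k$ vertices of $H$ whose deletion leaves no strong component with more than half of $Y$.

Starting from $X$, partition recursively by these components, treating deleted inputs as singletons. Order the inputs by the leaves of the recursion. Given a prefix $A$, unite the at most $\log_2n$ sets $Q'_Y$ above its last input, and project the union to a vertex set $Q$ of $\Gamma$.

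Any $u\in A$ and $v\in B$ are separated at one of these steps. If they reached a common vertex in $\Gamma-Q$, they would lie in one strong component at that step. So $Q$ splits $A$, and $\lambda(A)<w(G)$ for every prefix, a contradiction.

Thus $H$ has directed treewidth at least $k$, and it has a bramble as above with $k^{\Omega(1)}$ members. Merge the members in groups of nine. This gives $\ell=k^{\Omega(1)}$ strongly connected vertex sets $V_j$, each with at least two vertices, whose pairwise unions are strongly connected. Every cycle of $H$ uses an arc $\bar u\to u$, so $V_j$ contains $u_j$ and $\bar u_j$ for some input $u_j$. Number the sets so that the $u_j$ follow the depth-first order of $\tau$.

By Barrington (1989), for some $\nu=\ell^{\Omega(1)}$ the value $\psi_s(x)$ is determined by a product of $\ell$ permutations of five points. The $j$th permutation depends on $s$ and on one bit $x_{i_j}$, where $i_j$ is independent of $s$. We pad the program so that every bit is read.

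Give $u_j$ a bit for position $j$. For successive positions $j<j'$ that read the same variable, force their bits to agree. If $u_j=u_{j'}$, this is a constraint at that input. Otherwise route a path from $u_j$ to $\bar u_{j'}$ within $V_j\cup V_{j'}$, apply Lemma 7, and equate the two bits with the end symbols of the path.

Each vertex lies on at most 16 paths, and each input holds at most 8 positions. We obtain a wired code over $\mathbb F_2$ of load 40.

Multiply the permutations along $\tau$, and let the target be the value of the program plus the mask. Nodes need only a constant number $q_0$ of values. Now $f=1/2$ off the code, and $f=\psi_s(x)$ on codewords that encode $x$. So an oracle for $\psi_s$ answers exact experiments perfectly.

Let $\mathcal D$ encode a uniform $x$. As in Theorem 2, a learner that runs in time $o(2^\nu)$ yields a distinguisher of size polynomial in its running time. Assumption 2 gives the lower bound. The last statement follows together with Lemma 1 and Theorem 1. □

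## Discussion of Results

The two expander examples show what the criterion measures. In the first, deterministic mechanisms would make the confounders constant and reduce the network to a chain. Its hardness comes entirely from shared randomness. The second is learnable in polynomial time, although it too has linear treewidth and can have exponential rank.

For a tree in which nodes have at most $k$ parents, visit first the subtree with the most inputs. A prefix is then the input set of at most $(k-1)\log_2n+1$ complete subtrees, and their roots insulate it. So Theorem 1 covers Boolean causal trees of bounded degree in polynomial time.

The results have several limits. The algorithm returns a predictor rather than probability tables. The threshold $w_0$ in Theorem 2 grows rapidly with $T$, so we do not determine the optimal exponent for each graph. Theorem 2 needs growing domains and Theorem 3 needs a large constant domain, so the lower bounds do not classify purely Boolean networks.

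## Conclusions

Under a standard cryptographic assumption, the graph alone decides whether controlled experimentation makes a class of latent-variable causal models efficiently learnable. The inputs must admit an ordering in which each prefix can be insulated by boundedly many nodes. Paths with one or two colliders let a model check an experiment and withhold the answer. Paths with three or more do not obstruct learning, however many there are.
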